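# The Awake Complexity of Randomized Greedy MIS: Following a Random Order versus Drawing One

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized greedy algorithm for Maximal Independent Set (MIS) scans the nodes in random order and keeps each node that has no kept neighbor. Dufoulon, Moses Jr., and Pandurangan [PODC 2023] implemented it in the sleeping model with $O(\log\log n)$ awake complexity and polylogarithmically many rounds. Their algorithm generates part of the order while it runs. We ask whether it matters if the random order is *given* to the network or *drawn* by it.

Suppose the nodes are given independent uniform ranks and must finish within $T$ rounds. We prove that computing the greedy MIS needs $\Omega(\log(2+\log n/\log T))$ awake rounds, even on a path and with unbounded messages. We match this in CONGEST on graphs of constant degree for all $T\ge\log^6 n$. On general graphs we obtain the tight bound $\Theta(\log\log n)$ for $\log^8 n\le T\le 2^{(\log n)^{1-\eta}}$, for any constant $0<\eta<1$.

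In contrast, on graphs of constant degree the nodes can draw the ranks *together with* their greedy MIS, up to total variation distance $1/n$, with $O(1)$ awake complexity and polylogarithmically many CONGEST rounds. The constant and the exponent depend on the degree.

## 1 Introduction

### 1.1 Randomized Greedy MIS

Give each node $v$ of an $n$-node graph $G=(V,E)$ an independent uniform *rank* $x_v\in[0,1)$. Scan the nodes by increasing rank, and select a node if none of its neighbors has been selected. The result is the *lexicographically first MIS*, denoted $\mathrm{LFMIS}(x)$.

Often one wants this particular MIS. It gives the pivots in the Pivot algorithm for correlation clustering [ACN08], and it lets a parallel execution return the same answer as a sequential one [BFS12]. Its natural distributed implementation takes $O(\log n)$ rounds with high probability, and this is tight for that implementation [FN18].

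### 1.2 Awake Complexity

In the sleeping model [CGP20], a node pays only for the rounds in which it is awake. Dufoulon, Moses Jr., and Pandurangan [DMP23] showed that randomized greedy MIS can be run with $O(\log\log n)$ awake rounds per node. In their algorithm the nodes choose random batches, and each batch breaks into small components. Each component builds a spanning tree, whose root then chooses the order inside the component.

The order is therefore partly an output of their algorithm. This suggests separating two tasks.

- **Evaluation.** Each node receives an independent uniform rank. With probability at least $1-1/n$, the nodes must output $\mathrm{LFMIS}(x)$.
- **Sampling.** There is no input. Each node outputs a rank and a membership bit. The joint output must be within total variation distance $1/n$ of $(x,\mathrm{LFMIS}(x))$ for independent uniform ranks $x$.

An evaluation algorithm also samples. One might expect the converse, since a node can draw its rank without communicating.

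### 1.3 Model and Complexity Measures

**Distributed Computing Model.** The network is synchronous and anonymous, with numbered ports. Nodes know $n$ and the round number, and they have private random tapes. They also know the degree bound $\Delta$ when we assume one. Local computation is free. Messages have $O(\log n)$ bits in CONGEST and are unbounded in LOCAL. Throughout, $n$ is sufficiently large.

**Sleeping Model.** In each round, an awake node computes, sends messages, and then receives the messages of its awake neighbors. It then chooses its next awake round or terminates. A message to a sleeping node is lost. The *awake complexity* is the largest number of awake rounds of a node. The *round complexity* counts all rounds.

### 1.4 Our Contributions

We address the following question.

> *How many awake rounds does it take to follow a given random order, and can a network save energy by drawing the order itself?*

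1. **Lower bound for evaluation (Theorem 8).** Evaluation in $T\ge2$ rounds needs awake complexity $\Omega(\log(2+\log n/\log T))$. This holds on a path, in LOCAL, and for constant success probability.
2. **Matching algorithms (Theorem 9).** In CONGEST, evaluation on any graph takes $O(\log\log n)$ awake complexity and $O(\log^7n\log\log n)$ rounds. For constant $\Delta$ and any $T\ge\log^6n$, it takes $O(\log(2+\log n/\log T))$ awake complexity and $T$ rounds.
3. **Sampling is cheaper (Theorem 13).** For constant $\Delta$, sampling takes $O(1)$ awake complexity and $(\log n)^{O(\Delta)}$ rounds in CONGEST.

So $\log\log n$ is the right bound for a given order and a sufficiently large polylogarithmic number of rounds. On bounded-degree graphs, evaluation reaches constant awake complexity only with $n^{\Omega(1)}$ rounds, while sampling reaches it with polylogarithmically many. The lower bound does not apply to computing an arbitrary MIS.

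## 2 Related Work and Comparison

**MIS in the Sleeping Model.** Ghaffari and Portmann [GP23] compute an MIS with $O(\log\log n)$ awake complexity in $O(\log^2n)$ rounds. Deterministic LOCAL algorithms achieve $O(\log\Delta+\log^*n)$ [BM21] and $O(\sqrt{\log n}\log^*n)$ [BFOR24]. These algorithms are free to choose their MIS, and they solve neither of our tasks. For sampling in polylogarithmically many rounds, the best earlier bound we know is the $O(\log\log n)$ of [DMP23], even on paths. Our evaluation algorithm for general graphs is their algorithm with an added sorting step.

**Lower Bounds on Awake Complexity.** Broadcast [CDH+18] and minimum spanning tree [AMP22] need $\Omega(\log n)$ awake rounds. Other lower bounds rely on radio communication, as for MIS [BDD+25], or on limited bandwidth [DPR26]. We know of no earlier superconstant bound for randomized greedy MIS in the message-passing sleeping model.

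We take from [CDH+18] the idea of shielding a node between two others that wake up no earlier than it does. That proof uses identically distributed wake-up times along the path. This symmetry fails on a path of increasing ranks, and indeed $O(1)$ awake rounds suffice there when $T$ is polynomial.

**Sampling versus Computing.** In circuit complexity, generating a pair $(x,f(x))$ can be easier than computing $f$; see Viola [Vio12]. Feng, Sun, and Yin [FSY17] study sampling in LOCAL without sleep. Our sampler uses the probability measure of Shearer [She85] and the polymer expansions of statistical physics; see [SS05] for both. Rejection sampling of polymers appears in the sequential algorithms of Blanca, Cannon, and Perkins [BCP22]. What we add is a way to realize an expansion with negative terms in a constant number of awake rounds.

## 3 High-level Overview and Techniques

On a bounded-degree graph, the ranks themselves form a schedule: a node wakes at its own rank and at the ranks of its earlier neighbors. But $T$ rounds can distinguish only about $\log T$ bits of a rank. Connected sets of about $\log n/\log T$ nodes agree on these bits, and building trees on them costs $\log(\log n/\log T)$ awake rounds.

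**The Lower Bound.** We show that no use of the remaining bits avoids this cost. Suppose every short rank interval contains increasing segments whose middle node has learned nothing from outside in its first $a$ awake rounds. Among $2T+3$ such intervals, three share the most likely time of the next wake-up. Concatenating segments from these three shields the middle node for one more awake round. After $k$ steps we have a segment that no information crosses, although the greedy dependency does. It has probability $T^{-O(k3^k)}$, so it occurs somewhere unless $k$ is large.

**The Sampler.** We let the nodes guess trees first and create ties only where a guess has succeeded. For this we need a sparse, independent random set $X$ of nodes that are allowed to tie, together with trees spanning the neighborhoods of its clusters.

In a first *lottery*, nodes guess tree edges and depths. A correct guess can be verified in $O(1)$ awake rounds, since the depths provide the schedule. This produces clusters with a slightly wrong joint distribution. A second lottery, played by the resulting trees, repairs it.

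For example, on a single edge $uv$ the first lottery produces $\{u\},\{v\},\{u,v\}$ with probabilities $p,p,p^2$. The second removes probability $p^2$ from each singleton, which gives the product distribution. On any bounded-degree graph, the second lottery makes all the inclusion–exclusion corrections for small clusters at once.

## 4 Preliminaries: Notation and Randomized Techniques

### 4.1 Notation

We write $[i,j]=\{i,\dots,j\}$, and $\log$ has base 2. For $F\subseteq V$, the set $N(F)$ consists of $F$ and its neighbors. A labeling $s$ is *faithful* to $x$ if $x_u<x_v$ implies $s_u<s_v$ for all adjacent $u,v$.

We use the standard fact that an $n$-node graph of maximum degree at most $d$, where $d\ge1$, has at most $n(ed)^j$ connected sets of $j$ nodes [BCKL13].

Our algorithms begin by drawing IDs from $[1,n^4]$. These are distinct except with probability $n^{-2}$, and we condition on any distinct values. Every subroutine is cut off at its stated budget, so a failure affects only the output.

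### 4.2 Shattering by Rank Intervals

Let $h=\lceil3\log n\rceil$ and $b=\lceil16e\ln n\rceil$. For each $t\in\{2^{-h},\dots,2^{-1}\}$, split $[t,2t)$ into $b$ equal intervals. The nodes whose ranks lie in one such interval form a *batch*. A node is *active* if it has no neighbor in $\mathrm{LFMIS}(x)$ whose rank lies below its batch. The next lemma is the shattering argument of [DMP23], adapted to real ranks.

**Lemma 1.** *With probability $1-O(n^{-2})$, every node belongs to a batch, and the active nodes of each batch induce components of at most $\lceil4\log n\rceil$ nodes.*

*Proof.* Some rank is below $2^{-h}$ with probability at most $n^{-2}$.

Let $R_s$ be the set of nodes of rank at least $s$ with no selected neighbor of rank below $s$. It shrinks as $s$ grows. Revealing the ranks below $s$ determines $R_s$ and leaves all other ranks independent and uniform in $[s,1)$.

Fix $t$ as above and put $d=4\ln n/t$. Suppose that $s<t$ and that $v\in R_s$ has at least $d$ neighbors in $R_s$. With probability at least $d\delta(1-2n\delta)$, the interval $[s,s+\delta)$ contains exactly one rank, and it belongs to one of these neighbors. That neighbor is selected, and $v$ leaves the set. Letting $\delta\to0$, the probability that $v$ lies in $R_t$ with at least $d$ neighbors there is at most $e^{-dt}=n^{-4}$.

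So $G[R_t]$ has maximum degree at most $d$, except with probability $n^{-3}$. The active nodes of a batch inside $[t,2t)$ belong to $R_t$. Each node of $R_t$ falls in that batch independently, with probability at most $2t/b$. A connected set of $m=\lceil4\log n\rceil$ of them therefore does so with probability at most $n(2edt/b)^m\le n2^{-m}\le n^{-3}$. A union bound over the $hb$ batches finishes the proof. ∎

### 4.3 Short Distinguishing Prefixes

**Lemma 2.** *Let $y_1,\dots,y_r$ be independent and uniform in $[0,1)$, with $r\le m$. Let $\ell_i$ be the length of the longest binary prefix that $y_i$ shares with another $y_j$. With probability at least $1-2n^{-4}$,*
$$\sum_i\ell_i\le4m\log(4m)+16\log n.$$

*Proof.* Let $A_i$ be the length of the longest prefix shared with some $y_j$ with $j<i$, and let $A_1=0$. Given $y_1,\dots,y_{i-1}$, we have $\Pr[A_i\ge a]\le m2^{-a}$. So the conditional expectation of $2^{A_i/2}$ is at most $m\sum_{a\ge0}2^{-a/2}\le4m$. By Markov's inequality, $\sum_i A_i\le2m\log(4m)+8\log n$ except with probability $n^{-4}$. The same holds for the lengths $A_i'$ defined with $j>i$, and $\ell_i\le A_i+A_i'$. ∎

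## 5 Auxiliary Procedures

All procedures in this section run in CONGEST.

### 5.1 Schedules from Labels

**Lemma 3.** *Suppose the nodes hold labels in $[1,J]$, where $J\le\mathrm{poly}(n)$, and adjacent nodes have different labels.*

*(a) [BM21, DMP23] There are sets $\Gamma_1,\dots,\Gamma_J\subseteq[1,J]$ of size $O(\log J)$ such that, for $i<j$, some $r\in\Gamma_i\cap\Gamma_j$ satisfies $i<r\le j$. If the labels are faithful to $x$, then $\mathrm{LFMIS}(x)$ can be computed with $O(\log J)$ awake complexity in $J$ rounds.*

*(b) Consider a rule by which each node computes an $O(\log n)$-bit value from its own data and the values of its neighbors with smaller labels. It can be run with awake complexity $\Delta+2$ in $J+1$ rounds.*

*Proof.* The sets in (a) are the communication sets of the virtual binary tree. A node with label $j$ announces its state in the rounds $\Gamma_j\cup\{j\}$ and decides at the end of round $j$.

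For (b), the nodes first exchange labels. Each node then listens in the rounds given by its neighbors' smaller labels. It computes and sends its value in the round given by its own label. ∎

### 5.2 Labeled Distance Trees

A *labeled distance tree* (LDT) is a rooted spanning tree of a connected set in which each node knows its parent, its children, its depth, and the root's ID.

**Lemma 4 ([AMP22], see also [DMP23]).** *Consider a connected set of at most $m$ nodes with distinct $O(\log n)$-bit IDs, where $m\ge2$ is known. An LDT on it can be built deterministically with $O(\log m)$ awake complexity in $O(m\log m\log^4n)$ rounds. Given an LDT, each of the following takes $O(1)$ awake complexity and $O(m)$ rounds: broadcast, convergecast with $O(\log n)$-bit messages, and assigning distinct names from $[1,m]$.*

**Lemma 5 (LDT-Sort).** *Suppose the nodes of a set $C$ have an LDT and hold independent uniform values $y_v\in[0,1)$, where $|C|\le m\le n$. Let $\kappa=1+m\log m/\log n$. With probability at least $1-3n^{-4}$, they can compute labels in $[1,m]$ that are faithful to $y$ on $G[C]$, with $O(\kappa)$ awake complexity in $O(m\kappa)$ rounds.*

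*Proof.* Neighbors exchange the first $\lceil6\log n\rceil$ bits of their values. These strings are distinct except with probability $n^{-4}$. The *key* of $v$ is the shortest prefix of $y_v$ that it shares with no neighbor in $C$.

By Lemma 2, the keys have total length $O(\kappa\log n)$, except with probability $2n^{-4}$. We convergecast and broadcast the list of keys, stretching each round into $O(\kappa)$ rounds. The label of $v$ is one plus the number of keys lexicographically smaller than its own. The keys of two adjacent nodes both include the first bit at which their values differ, so the labels are faithful. ∎

### 5.3 A Lottery for Connected Sets

Fix a constant $\Delta\ge2$, let $G$ have maximum degree at most $\Delta$, and put
$$L=\left\lceil\frac{4\log n}{\log\log n}\right\rceil,\qquad M=(\Delta+1)L,\qquad D=\Delta M,\qquad\lambda=\frac1{16MD^2}.$$

A *group* is a connected set of at most $M$ nodes with an LDT. The *map* of a set lists its induced subgraph, the degrees in $G$ of its nodes, and $O(1)$ status bits per node and edge. The map of a group has $O(M\log M)=O(\log n)$ bits. The members can learn it with $O(1)$ awake complexity in $O(M)$ rounds: they take names from $[1,M]$, tell their neighbors their name and their root's ID, and perform one convergecast and one broadcast.

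Suppose $V$ is partitioned into groups. A *ticket* $\tau$ has a probability $\pi(\tau)$ and a *support* $S(\tau)$, which is a connected union of groups with at most $M$ nodes. A ticket is described by $O(1)$ subsets of its support. Let $\gamma(S)$ be the number of groups in $S$.

A family of tickets is *admissible* if two conditions hold for every $S$. First, the tickets with support $S$ and their probabilities can be read from the map of $S$, whose status bits include the current partition. Second,
$$\sum_{\tau:\,S(\tau)=S}\pi(\tau)\le\lambda^{\gamma(S)}.\tag{1}$$

**Lemma 6 (Lottery).** *For an admissible family, the nodes can declare some tickets to be winners and some groups to be idle, with $O(1)$ awake complexity in $O(M^2)$ rounds, so that the following hold.*

*(i) The supports of the winners are pairwise disjoint and contain no idle group. Each such support becomes a single group whose nodes know the ticket. All other groups are unchanged.*

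*(ii) Take tickets $\tau_1,\dots,\tau_r$ with pairwise disjoint supports, and $i$ groups outside these supports. The probability that all these tickets win and all these groups are idle is exactly $2^{-i}\prod_j\pi(\tau_j)$.*

*Proof.* Each group independently becomes idle with probability $1/2$. Otherwise it chooses a uniform *level* in $[0,M-1]$. It also *marks* each of the at most $D$ edges leaving it, independently with probability $1/(2D)$.

A union $S$ of groups *forms* if its groups can be joined by edges of $G$ into a rooted tree in which every group is non-idle, has marked exactly its tree edges, and has level equal to its depth. This event depends only on the choices made inside $S$. A formed set consists of all groups reachable along marked edges from any one of its groups. Hence distinct formed sets are disjoint.

Let $S$ be a support with $\gamma=\gamma(S)$, and let $f(S)$ be the probability that it forms. Considering one spanning tree, and using $(1-\frac1{2D})^D\ge\frac12$, we get
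$$f(S)\ge(2M)^{-\gamma}(2D)^{-2(\gamma-1)}2^{-\gamma}\ge\lambda^\gamma.$$
If $S$ forms, it chooses at most one ticket with support $S$ as a winner, taking $\tau$ with probability $\pi(\tau)/f(S)$. This is possible by (1). Thus $\tau$ wins with probability $\pi(\tau)$, and this event depends only on coins inside $S(\tau)$. This proves (ii) and the first sentence of (i).

It remains to implement the process. The root of each group makes the group's choices and broadcasts them. Neighbors then exchange levels and marks. A non-idle group is *consistent* if:

- every edge it marked was also marked from the other side;
- the levels across each such edge differ by one; and
- exactly one such edge leads to a smaller level, or none if its own level is 0.

That edge leads to its parent, and the other marked edges lead to its children. A convergecast and a broadcast check these conditions.

We now process the levels from $M-1$ down to $0$, each in a window of $O(M)$ rounds. A group *succeeds* if it is consistent and all its children report success. It then reports success to its parent, together with the number of nodes in its subtree. The formed sets are exactly the subtrees of the successful groups of level 0.

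Formed sets of at most $M$ nodes then process the levels in increasing order. The group of level 0 keeps its LDT. Every other group receives the root's ID and the depth of the node across its parent edge. Using its map, it attaches a spanning tree of itself at that edge. This gives $S$ an LDT.

The root learns the map of $S$, which determines $f(S)$ and the tickets. It draws the winner, if there is one, and broadcasts it. Without a winner, the old groups are kept. Each group takes part in $O(1)$ windows, with $O(1)$ tree operations in each. ∎

## 6 The Awake Complexity of Evaluation

### 6.1 The Lower Bound

Consider the $n$-node path, with ports that consistently indicate left and right. Fix a LOCAL algorithm. Stop every node after its $k$th awake round or after round $T$, with an arbitrary output if it has none. This does not change any execution that respects both bounds.

The *data* of a node are its rank and its random tape. A *word* is a finite sequence of data, and probabilities of words refer to independent data. A *context* for a word places it on consecutive nodes of degree two and assigns arbitrary data to all other nodes.

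Let $t\in[1,T]\cup\{\infty\}$. A word of odd length is *$(a,t)$-sealed* if its middle node satisfies the following in all contexts:

- in each round before $t$, what it receives does not depend on the context;
- its $(a+1)$st awake round is $t$, where $t=\infty$ means that it has no such round.

A node sends before it receives. Hence what this middle node sends is independent of the context up to *and including* round $t$.

**Lemma 7.** *Let $W=2T+3$, $\varepsilon>0$, and $3^a\le n-2$. For every half-open interval $Q\subseteq[0,1)$ of length $\varepsilon W^a$, there are a time $t$ and a set of words of length $3^a$ with the following properties. Every word in the set is $(a,t)$-sealed and has increasing ranks in $Q$. The set has probability at least*
$$q_a=W(\varepsilon/W^2)^{3^a}.$$

*Proof.* We use induction on $a$. For $a=0$, the first awake round of a node depends only on its own data. Among the data with rank in $Q$, keep those that give the most likely first awake round. They have probability at least $\varepsilon/(T+1)\ge q_0$.

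For the step from $a$ to $a+1$, split $Q$ into $W$ equal intervals and apply the hypothesis to each. There are $T+1$ possible times and $W>2(T+1)$. So three intervals $Q_1<Q_2<Q_3$ receive the same time $t$. Consider all concatenations $\sigma=\sigma_1\sigma_2\sigma_3$ of words from their three sets. These have increasing ranks in $Q$ and total probability at least $q_a^3$.

Fix such a word $\sigma$, and let $u,v,w$ be the middle nodes of its three parts. Then $v$ is the middle node of $\sigma$. If $t=\infty$, then $\sigma$ is $(a+1,\infty)$-sealed.

Otherwise, $u$ and $w$ send the same messages in all contexts through round $t$. The data of all nodes between them are fixed by $\sigma$. By induction on the rounds, these nodes receive the same messages in all contexts through round $t$. In particular, $\sigma$ determines the state of $v$ at the end of its $(a+1)$st awake round. It therefore determines the next awake round $t'$ of $v$, and $v$ receives nothing in between. So $\sigma$ is $(a+1,t')$-sealed.

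Keep the concatenations with the most likely value of $t'$. They have probability at least $q_a^3/W\ge q_{a+1}$. ∎

**Theorem 8.** *Suppose $(k+3)3^k\log(2T+3)\le\frac12\log n$. Run any LOCAL algorithm on the $n$-node path with independent uniform ranks $x$. The probability that it outputs $\mathrm{LFMIS}(x)$ within $T$ rounds, with at most $k$ awake rounds per node, is at most $\exp(-\Omega(n^{1/3}))$. Consequently, constant success probability requires*
$$k>\frac12\log\frac{\log n}{\log(2T+3)}-\frac32.$$

*Proof.* Apply Lemma 7 with $a=k$, $Q=[\frac14,\frac12)$, and $\varepsilon=W^{-k}/4$. We obtain a set $\mathcal A$ of words of length $\ell=3^k$ with
$$\Pr[\mathcal A]\ge W^{-(k+3)3^k}\ge n^{-1/2}.$$
No node has a $(k+1)$st awake round, so these words are $(k,\infty)$-sealed. Their middle nodes thus send the same messages in every context, throughout the execution.

Take consecutive nodes $v_{-1},v_0,\dots,v_{\ell+2}$. With probability at least $n^{-1/2}/32$, the word on $v_1,\dots,v_\ell$ lies in $\mathcal A$ and
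$$x_{v_{-1}}\ge\tfrac12,\qquad\tfrac12\le x_{v_{\ell+1}}<\tfrac34\le x_{v_{\ell+2}}.$$
Assume this, and fix all data except the rank of $v_0$. The sealed middle node separates $v_0$ from $v_{\ell+1}$. Hence the output of $v_{\ell+1}$ does not depend on $x_{v_0}$.

The correct output does. For $2\le i\le\ell+1$, the only earlier neighbor of $v_i$ is $v_{i-1}$, so membership alternates along $v_1,\dots,v_{\ell+1}$.

- If $x_{v_0}\ge\frac12$, then $v_1$ is a local minimum and is selected.
- If $x_{v_0}<\frac14$, then $v_0$ is a local minimum, so $v_1$ is not selected.

Each case has probability at least $1/4$, and in one of them $v_{\ell+1}$ is wrong.

So with probability at least $n^{-1/2}/128$, the ranks of $v_{-1},\dots,v_{\ell+2}$ force an answer for $v_{\ell+1}$ and it outputs the opposite. This event depends only on the data within distance $T+\ell+2$ of $v_{\ell+1}$. The hypothesis gives $T\le n^{1/6}$ and $\ell\le\log n$. The path therefore carries $\Omega(n^{5/6})$ independent events of this kind, and none of them occurs with probability at most $\exp(-\Omega(n^{1/3}))$.

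The last claim follows from $(k+3)3^k\le4^{k+1}$. ∎

Shared randomness does not help, since the proof applies to each value of the shared string. The bound on $k$ also holds for algorithms that work for every assignment of distinct IDs from $[1,n^4]$, since anonymous nodes can draw such IDs.

### 6.2 Matching Algorithms

**Theorem 9.** *Evaluation can be solved in CONGEST*

*(a) on any graph, with $O(\log\log n)$ awake complexity in $O(\log^7n\log\log n)$ rounds;*

*(b) for constant $\Delta$ and any $T\ge\log^6n$, with $O(\log(2+\log n/\log T))$ awake complexity in $T$ rounds.*

*Proof.* (a) Number the $J=hb=O(\log^2n)$ batches in increasing order, and give each one a phase. A node of batch $j$ is awake in the first round of every phase $r\in\Gamma_j$. In that round, nodes already selected announce this to their neighbors. By Lemma 3(a), after the first round of its own phase each node knows whether it is active.

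Let $m=\lceil4\log n\rceil$. In the rest of the phase, each component of active nodes of the batch builds an LDT with size bound $m$. It runs LDT-Sort on its ranks, with the batch interval rescaled to $[0,1)$. It then computes its greedy MIS from the resulting labels, by Lemma 3(a).

These components are determined by batch membership and by the ranks in earlier batches. Given this information, the rescaled ranks are independent and uniform, so Lemma 5 applies. There are at most $n$ components in total. Together with Lemma 1, all calls therefore succeed with probability $1-O(n^{-2})$. In that case the output is $\mathrm{LFMIS}(x)$, by induction on the phases.

Each node is awake $O(\log J+\log m)=O(\log\log n)$ times. Each phase takes $O(\log^5n\log\log n)$ rounds.

(b) We may assume $T\le n$. Put $B=\lfloor\sqrt T\rfloor$ and $m=\lceil8\log n/\log B\rceil$. Write $x_v=(c_v+y_v)/B$, with *digit* $c_v\in[0,B-1]$ and $y_v\in[0,1)$. Since $e\Delta\le\sqrt B$, a connected set of $m$ nodes with equal digits exists with probability at most
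$$n(e\Delta)^mB^{1-m}\le nB\cdot B^{-m/2}\le n^{-2}.$$

Each equal-digit component builds an LDT and runs LDT-Sort on the values $y_v$, which are independent of the digits. This gives labels $s_v\in[1,m]$. The labels $mc_v+s_v$ are then faithful to $x$ on all of $G$, and Lemma 3(b) computes $\mathrm{LFMIS}(x)$. The failure probability is $O(n^{-2})$ and the awake complexity is $O(\log m)$. The number of rounds is $O(\log^5n+\sqrt T\log n)$, which is at most $T$. ∎

**Corollary 10.** *In both LOCAL and CONGEST, the awake complexity of evaluation in $T$ rounds is*

- *$\Theta(\log\log n)$ on general graphs, if $\log^8n\le T\le2^{(\log n)^{1-\eta}}$ for a constant $0<\eta<1$;*
- *$\Theta(\log(2+\log n/\log T))$ on graphs of maximum degree at most a constant $\Delta\ge2$, if $T\ge\log^6n$.*

## 7 Sampling in $O(1)$ Awake Rounds on Bounded-Degree Graphs

We keep the constant $\Delta$ and the parameters of Section 5.3, and we now set
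$$B=2\Delta M(2/\lambda)^{\Delta+1}=(\log n)^{O(\Delta)},\qquad p=\Delta/B.$$

Let $G^2$ join the nodes at distance at most two in $G$. A *cluster* is a nonempty set that is connected in $G^2$. It is *small* if it has at most $L$ nodes, and *large* otherwise. For a small cluster $K$, the set $N(K)$ is connected in $G$ and has at most $M$ nodes. The *clusters of* a set $F$ are the components of $G^2[F]$. Splitting a set into its clusters is a bijection between subsets of $V$ and families of clusters $K$ whose sets $N(K)$ are pairwise disjoint.

**Description of Awake-Sample.**

1. **First lottery.** Start with singleton groups. Run the lottery with one ticket for each small cluster $K$, having support $N(K)$ and probability $p^{|K|}$. Let $X$ be the union of the winning clusters.

2. **Second lottery.** A *move* is a pair $(K,F)$, where $K$ is a small cluster, $F\subset K$, and $|K\setminus F|$ is odd. It is *enabled* if, in Step 1, every cluster of $F$ won and every node of $N(K)\setminus N(F)$ was idle. Run the lottery on the current groups with one ticket for each enabled move, having support $N(K)$ and probability
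$$p^{|K\setminus F|}\,2^{|N(K)\setminus N(F)|}.$$
Each winning move chooses $u\in K$ uniformly and replaces $F$, within $X$, by
$$F^u=\begin{cases}F\triangle\{u\}&\text{if }F\triangle\{u\}\ne K,\\ \emptyset&\text{otherwise.}\end{cases}$$

3. **Digits.** Compute a proper coloring with $O(\Delta^2\log n)$ colors from the IDs, which takes one round [Lin92]. Process the nodes by increasing color, using Lemma 3(b). Node $v$ collects the digits of its earlier neighbors and pads them to a set $P_v\subset[0,B-1]$ of exactly $\Delta$ digits. It draws its digit $c_v$ uniformly from $P_v$ if $v\in X$, and uniformly from the other $B-\Delta$ digits otherwise.

4. **Ranks and MIS.** Each node draws a fresh uniform $y_v\in[0,1)$ and outputs the rank $x_v=(c_v+y_v)/B$. Each group runs LDT-Sort on $y$, obtaining labels $s_v\in[1,M]$. The nodes run the greedy MIS rule with labels $Mc_v+s_v$, using Lemma 3(b).

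**Analysis of Awake-Sample.** Lemma 6(i) gives the following fact, which we use several times.

> (★) If $(K,F)$ is enabled, then the winners of Step 1 whose supports meet $N(K)$ are exactly the clusters of $F$.

Indeed, $N(K)$ consists of the supports of these clusters and of idle nodes. In particular, $N(K)$ is a union of groups.

**Lemma 11.** *Both families of tickets are admissible. After Step 2, every node of $X$ lies in the same group as all its neighbors.*

*Proof.* Let the status bits record which nodes were idle and which belong to $X$. The map of $S$ shows which nodes have all their neighbors in $S$. It therefore determines the tickets with support $S$.

To check (1), give a ticket the *weight* $j=|K|$ in Step 1 and $j=|K\setminus F|$ in Step 2. Its probability is at most $(2^{\Delta+1}p)^j$. At most $M^j$ tickets of weight $j$ have a given support $S$; in Step 2 this is because $S$ determines $F$, by (★).

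We claim that $\gamma(S)\le(\Delta+1)j$. This is clear in Step 1. In Step 2, the idle nodes of $S$ lie in $N(K\setminus F)$. Now let $K'$ be a cluster of $F$. Since $K$ is connected in $G^2$ and $K'\ne K$, some node of $K\setminus K'$ is within distance two of $K'$. By the maximality of $K'$, that node is not in $F$. So every group in $S$ meets $N(K\setminus F)$, which has at most $(\Delta+1)j$ nodes. This proves the claim.

Our parameters give $M2^{\Delta+1}p=\lambda^{\Delta+1}/2$. Hence the sum in (1) is at most
$$\sum_{j\ge\gamma(S)/(\Delta+1)}2^{-j}\lambda^{(\Delta+1)j}\le\lambda^{\gamma(S)}.$$

Finally, each node of $X$ belongs to the set $K$ of some winning ticket. The set $N(K)$ became a group, and groups are never split. ∎

**Lemma 12.** *After Step 2, $X$ is within total variation distance $n^{-3}$ of a set that contains each node independently with probability $p$.*

*Proof.* Introduce a variable $z_v$ for each node, and write $z^F=\prod_{v\in F}z_v$. Let $w_K=p^{|K|}\prod_{v\in K}(z_v-1)$. The target distribution has generating function
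$$Z=\prod_{v}\bigl(1+p(z_v-1)\bigr)=\sum_{\mathcal K}\prod_{K\in\mathcal K}w_K,\tag{2}$$
where $\mathcal K$ ranges over the families of clusters with pairwise disjoint sets $N(K)$. For $U\subseteq V$, let $Z_U$ be the same sum restricted to small clusters contained in $U$. We first prove that $\mathbb E[z^X]=Z_V$, and then compare $Z_V$ with $Z$.

*Expanding the output.* An *object* is a small cluster $K$ or a move $(K,F)$. Its support is $N(K)$. Define
$$g_K=z^K-1,\qquad g_{(K,F)}=\frac1{|K|}\sum_{u\in K}\bigl(z^{F^u}-z^F\bigr).$$

Condition on the outcomes of both lotteries, and average over the choices of $u$. The expectation of $z^X$ is then a product. Each winning move $(K,F)$ contributes the factor
$$g_{(K,F)}+z^F=g_{(K,F)}+\prod_{K'\text{ cluster of }F}(1+g_{K'}).$$
Each remaining winner $K$ of Step 1 contributes the factor $1+g_K$.

By Lemma 6(i) and (★), two winning objects have intersecting supports exactly when one is a move $(K,F)$ and the other is a cluster of $F$. Multiplying out therefore gives one term for each family of winning objects with pairwise disjoint supports. Taking expectations,
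$$\mathbb E[z^X]=\sum_{\mathcal O}\Pr[\text{all objects in }\mathcal O\text{ win}]\prod_{\alpha\in\mathcal O}g_\alpha,\tag{3}$$
where $\mathcal O$ ranges over all families of objects with pairwise disjoint supports.

*The probabilities.* Fix $\mathcal O$. By Lemma 6(ii), the probability that its clusters win and its moves are enabled is
$$\prod_{K\in\mathcal O}p^{|K|}\prod_{(K,F)\in\mathcal O}p^{|F|}\,2^{-|N(K)\setminus N(F)|}.$$
Given any such outcome of Step 1, Lemma 6(ii) shows that its moves all win with probability
$$\prod_{(K,F)\in\mathcal O}p^{|K\setminus F|}\,2^{|N(K)\setminus N(F)|}.$$
So every object, whether $K$ or $(K,F)$, contributes exactly the factor $p^{|K|}$ to the probability in (3).

*Collecting terms.* Fix $K$ and $u\in K$. The map $F\mapsto F\triangle\{u\}$ is a bijection from the subsets of $K$ with $|K\setminus F|$ odd to those with $|K\setminus F|$ even. Hence
$$\sum_{F:\,|K\setminus F|\text{ odd}}\bigl(z^{F\triangle\{u\}}-z^F\bigr)=\prod_{v\in K}(z_v-1).$$
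Using $F^u$ in place of $F\triangle\{u\}$ changes one term from $z^K$ to $1$, which subtracts $g_K$. Averaging over $u$ gives
$$p^{|K|}\Bigl(g_K+\sum_Fg_{(K,F)}\Bigr)=w_K.$$
Grouping the terms of (3) by the sets $K$ of their objects proves $\mathbb E[z^X]=Z_V$.

*Large clusters.* Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative. The argument above also applies to the process that uses only tickets with $K\subseteq U$. So every $Z_U$ is a probability generating function, and $\|Z_U\|=1$.

Group the terms of (2) by their family $\mathcal L$ of large clusters. Let $U(\mathcal L)$ be the set of nodes at distance at least three from all members of $\mathcal L$. Then
$$Z-Z_V=\sum_{\mathcal L\ne\emptyset}Z_{U(\mathcal L)}\prod_{K\in\mathcal L}w_K.$$
It follows that $\|Z-Z_V\|\le e^\rho-1$, where $\rho=\sum_{K\text{ large}}\|w_K\|$.

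The graph $G^2$ has maximum degree at most $\Delta^2$, and $\|w_K\|=(2p)^{|K|}$. Also $2e\Delta^2p\le M^{-4}\le1/\log n$. Therefore
$$\rho\le n\sum_{j>L}(2e\Delta^2p)^j\le n(\log n)^{-L}\le n^{-3}.$$
The total variation distance is $\frac12\|Z-Z_V\|\le\rho$. ∎

**Theorem 13.** *For every constant $\Delta$, Awake-Sample solves sampling on graphs of maximum degree at most $\Delta$ with $O(1)$ awake complexity and $(\log n)^{O(\Delta)}$ rounds in CONGEST. The hidden constants may depend on $\Delta$.*

*Proof.* Suppose first that $X$ had exactly the product distribution. List the nodes by increasing color. The event $v\in X$ is independent of all earlier digits, and these determine $P_v$. Given the earlier digits, each value in $P_v$ has probability $p/\Delta=1/B$. Each other value has probability $(1-p)/(B-\Delta)=1/B$. So the digits, and hence the ranks, would be independent and uniform. The ranks depend on the lotteries only through $X$. By Lemma 12, they are within distance $n^{-3}$ of independent uniform ranks.

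Next, suppose two adjacent nodes have the same digit. The later one, $v$, drew its digit from $P_v$, so $v\in X$. By Lemma 11, the two nodes are in the same group. By Lemma 5, all groups sort correctly except with probability $3n^{-3}$. In that case the labels $Mc_v+s_v$ are faithful to $x$, and Step 4 outputs $\mathrm{LFMIS}(x)$. Including ID collisions, the total error is at most $n^{-2}+4n^{-3}\le1/n$.

The algorithm runs two lotteries, one coloring round, two schedules from Lemma 3(b), and one call to LDT-Sort with $M\log M=O(\log n)$. Each has constant awake complexity. The number of rounds is $O(BM)=(\log n)^{O(\Delta)}$. ∎

Step 4 can run any rule covered by Lemma 3(b). So the same bounds hold for sampling the first-fit coloring in random order. Its first color class is $\mathrm{LFMIS}(x)$, so Theorem 8 applies to its evaluation as well.

## 8 Conclusion

Given a sufficiently large polylogarithmic number of rounds, following a prescribed random order costs $\Theta(\log\log n)$ awake rounds, and paths are already the hardest case. On bounded-degree graphs, a network that draws the order itself needs only $O(1)$.

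Two questions remain open. Can sampling be done with $o(\log\log n)$ awake complexity on general graphs? And can evaluation be done with $o(\log\log n)$ awake complexity on general graphs when polynomially many rounds are allowed? In that regime Theorem 8 gives only a constant.
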